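# Innovations of dependent point processes over convex windows in dimension three: an exact almost sure law

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine the exact almost sure size of the largest innovation over the convex subsets of a growing convex window of $\mathbb R^3$. We assume that the logarithm of the complex Laplace functional obeys a quadratic bound near the origin, and that the covariance density is integrable. This covers Neyman–Scott processes with slowly varying inhomogeneity, stationary determinantal processes with Hermitian kernel, and Gibbs processes at low activity. For a stationary process with asymptotic variance-to-mean ratio $S$, the largest innovation is asymptotic to $(\frac13+\frac23S^{2/3})^{3/4}$ times that of a Poisson process with the same intensity. In particular, no repulsion within this class gives a factor below $3^{-3/4}$. The optimal windows asymptotically maximize a weighted affine surface area. For Neyman–Scott processes, when the maximizer is unique, the one-sided maximum has Gaussian fluctuations.

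*Keywords:* Spatial point processes; Almost sure convergence rate; Deviation inequalities; Hyperuniformity; Affine surface area.

## 1. Introduction

Let $\mathbf X$ be a spatial point process with intensity function $\rho_{\mathbf X}$. Its innovation on a window $K$ is
$$I_K(\mathbf X;\varphi)=\sum_{u\in\mathbf X\cap K}\varphi(u)-\int_K\varphi(u)\rho_{\mathbf X}(u)\,du .$$
Such functionals are the basis of residual analysis (Baddeley et al., 2005). Coeurjolly and Reynaud-Bouret (2019) proved a concentration inequality for the innovations of inhomogeneous Neyman–Scott point processes (NSPP). They deduced the almost sure rate $\sqrt{|W_n|\log|W_n|}$ along a prescribed sequence of convex windows. Related inequalities hold for determinantal processes (Pemantle and Peres, 2014) and Gibbs processes (Coeurjolly, 2015).

In model validation the window is seldom prescribed, since one looks for the region where the fit is worst. We ask how large the innovation is on the worst convex window, and how this depends on the interaction between points. We work in dimension three, which is the critical dimension for convex sets.

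Let $W$ be a convex body and let $\mathbf X$ be stationary, with intensity $\rho$ and $S=\lim\operatorname{Var}\mathbf X(rW)/(\rho|rW|)$. Under the assumptions of Section 2 we prove that, almost surely,
$$\frac{\sup_{K\subset n^{1/3}W\text{ convex}}|I_K(\mathbf X;1)|}{\sqrt n\,(\log n)^{3/4}}\longrightarrow c_*\sqrt\rho\,\Big(\frac13+\frac23S^{2/3}\Big)^{3/4}\max_{K\subset W}\Omega(K).\tag{1}$$
Here $\Omega$ is the affine surface area and $c_*\in(0,\infty)$ is universal. We characterize $c_*$ by a Gaussian problem but do not compute it. Theorem 4 also allows inhomogeneity and a growing interaction range.

The weights in (1) can be explained as follows. In a window of diameter $r$, the boundary of $K$ can be adjusted in caps of any thickness between $r$ and $r^{-1/2}$. On a logarithmic scale, two thirds of these caps are thicker than the interaction range, and their counts have variance $\rho S$ per unit volume. The other third are so thin that interacting points rarely share a cap, and the variance is $\rho$. All scales compete for the same supply of curvature, and the best allocation gives the exponents $2/3$ and $3/4$.

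The earlier results that we know concern independent points. Stute (1977) found the order of the convex discrepancy up to logarithms, and Kur et al. (2019) and Han (2021) removed the logarithms in dimensions four and higher. In dimension three, Dudley (1982) gave a lower bound of roughly $\sqrt{n\log n}$, while entropy methods give the upper bound $\sqrt n\log n$. The exponent $3/4$ goes back to Leighton and Shor (1989), and we use Talagrand's ellipsoid approach to it.

Leading constants for related planar problems were obtained by Otto et al. (2025) and Cheng et al. (2026a,b). Our Lemma 6 follows their scheme of concatenating scales and counting coarse configurations. Limit shapes of maximal affine perimeter appear in Bárány (1999). We also borrow the blow-up method of Fonseca and Müller (1992) and the truncation method of Acerbi and Fusco (1984).

Section 2 gives the assumptions and examples. Section 3 proves a concentration inequality that is uniform over convex windows. Section 4 establishes the almost sure law, and Section 5 treats the fluctuations.

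## 2. Spatial point processes and assumptions

Let $\mathbf X$ be a simple point process on $\mathbb R^3$. For bounded $\psi$ with compact support, put $I(\psi)=\sum_{u\in\mathbf X}\psi(u)-\int\psi\rho_{\mathbf X}$.

**(H1)** There is $C_0$ such that $\rho_{\mathbf X}\le C_0$ and the following holds. For every complex $\psi$ with compact support and $\|\psi\|_\infty\le1/C_0$, the expectation $\mathrm Ee^{I(\psi)}$ exists and is nonzero, and
$$|\log\mathrm Ee^{I(\psi)}|\le C_0\|\psi\|_2^2 .$$
The logarithm is the continuous branch that vanishes at $\psi=0$.

For real $\psi$, this gives $\operatorname{Var}I(\psi)\le2C_0\|\psi\|_2^2$ and, by Chernoff's method,
$$\mathrm P\big(|I(\psi)|>C(\|\psi\|_2\sqrt t+\|\psi\|_\infty t)\big)\le2e^{-t}.\tag{2}$$
For NSPP, (2) is a form of the inequality of Coeurjolly and Reynaud-Bouret (2019).

For asymptotics, let $r=n^{1/3}$ and consider processes $\mathbf X_n$, with any joint law, that satisfy (H1) with the same $C_0$. Let $\rho_n$ be the intensity of $\mathbf X_n$ and $c_n$ its symmetric covariance density, so that
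$$\operatorname{Var}I(\psi)=\int\psi^2\rho_n+\iint\psi(u)\psi(v)c_n(u,v)\,du\,dv .$$

**(H2)** There are $\alpha\in[0,1)$ and $\Gamma\in L^1(\mathbb R^3)$ such that $|c_n(u,v)|\le h^{-3}\Gamma((u-v)/h)$, where $h=r^\alpha$. There are continuous functions $\rho,s\ge0$ such that, locally uniformly in $u$,
$$\rho_n(ru)\to\rho(u),\qquad s_n(ru):=\rho_n(ru)+\int c_n(ru,v)\,dv\to s(u).$$

A fixed stationary process with integrable covariance density satisfies (H2) with $\alpha=0$ and $s=\rho S$. We shall also use the identity
$$\operatorname{Var}I(\psi)=\int\psi^2s_n-\frac12\iint(\psi(u)-\psi(v))^2c_n(u,v)\,du\,dv.\tag{3}$$

Here are three families of examples. In each, write $\chi=e^\psi-1$.

*Neyman–Scott processes.* Let $\ell$ and $\rho_{\mathbf C}$ be bounded, continuous and nonnegative, and let $k$ be any probability density. Let $\mathbf C_n$ be Poisson with intensity $\rho_{\mathbf C}(\cdot/r)$. Let $\mathbf X_n$ be the Cox process driven by $\ell(u/r)\sum_{c\in\mathbf C_n}k_h(u-c)$, where $k_h=h^{-3}k(\cdot/h)$. With $F(c)=\int\chi(u)\ell(u/r)k_h(u-c)\,du$,
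$$\log\mathrm Ee^{I(\psi)}=\int(e^F-1-F)\,\rho_{\mathbf C}(\cdot/r)+\int(\chi-\psi)\rho_n .$$
For $\|\psi\|_\infty\le1$ we have $\|F\|_\infty\le C$ and, by Young's inequality, $\|F\|_2\le C\|\psi\|_2$. This gives (H1). Assumption (H2) holds with $\Gamma(u)=C\int k(u+v)k(v)\,dv$, $\rho=\rho_{\mathbf C}\ell$ and $s=\rho(1+\ell)$.

*Determinantal processes.* Let the kernel $\mathsf K$ be Hermitian and translation invariant, with $0\le\mathsf K\le\mathrm{Id}$. Expand $\log\det(\mathrm{Id}+\chi\mathsf K)$ and use $|\operatorname{tr}(\chi\mathsf K)^j|\le\rho\|\chi\|_2^2\|\chi\|_\infty^{j-2}$ for $j\ge2$. This gives (H1). The covariance density is $-|\mathsf K|^2$, so (H2) holds. Projection kernels have $s=0$.

*Processes with summable cumulants.* Suppose that $\mathbf X$ is stationary and that its factorial cumulant densities satisfy $\int|c^{(j)}(0,u_2,\dots,u_j)|\,du\le C^jj!$. Then (H2) holds. The term of order $j\ge2$ in the expansion of $\log\mathrm E\prod(1+\chi)$ is at most $C^j\|\chi\|_2^2\|\chi\|_\infty^{j-2}$, which gives (H1). Gibbs processes with a stable regular pair potential satisfy this cumulant bound at low activity (Ruelle, 1969, Section 4.4).

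We finish with some convex geometry; see Schneider (2014). For a convex body $K$ and a continuous $w\ge0$, the weighted affine surface area $\Omega_w(K)$ is the integral over $\partial K$ of $w$ times the fourth root of the Gauss curvature. It is zero if $K$ has empty interior, and $\Omega=\Omega_1$.

Put $\Phi(H)=(\det H)^{1/4}$, a concave function on nonnegative $2\times2$ matrices. Let $U$ be the interior of the horizontal projection of $K$. Over $U$, write $K=\{f^-(x)\le y\le-f^+(x)\}$ with $f^\pm$ convex. Then
$$\Omega_w(K)=\int_Uw(x,f^-(x))\,\Phi(D^2f^-)\,dx+\int_Uw(x,-f^+(x))\,\Phi(D^2f^+)\,dx,\tag{4}$$
where $D^2$ is the almost everywhere Hessian given by Alexandrov's theorem.

## 3. A concentration inequality for all convex windows

All convex sets below are Borel. Unless indicated otherwise, $C$ depends only on $C_0$ and $\|\varphi\|_\infty$.

**Theorem 1.** *Let $\mathbf X$ satisfy (H1), let $\varphi$ be bounded and measurable, and let $W$ be a convex body of volume $V\ge2$. For $t\ge1$,*
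$$\mathrm P\Big(\sup_{K\subset W\text{ convex}}|I_K(\mathbf X;\varphi)|>C\big(\sqrt V(\log V)^{3/4}+\sqrt{Vt}+t\big)\Big)\le e^{-t}.$$

The proof uses two lemmas.

**Lemma 2.** *Let $\mathcal E$ be an ellipsoid of a Hilbert space whose $i$-th semi-axis is at most $1/i$. Let $\mathcal N\subset\mathcal E$ satisfy $\log|\mathcal N|\le N$, where $N\ge2$. Suppose that for some $b\ge0$, all $e,e'\in\mathcal N$ and all $t>0$,*
$$\mathrm P\big(|Y_e-Y_{e'}|>\sqrt{\|e-e'\|t}+bt\big)\le2e^{-t}.$$
*Then, for $t\ge1$, with probability at least $1-e^{-t}$,*
$$\max_{e,e'}|Y_e-Y_{e'}|\le C\big((\log N)^{3/4}+\sqrt t+b(N+t)\big).$$

*Proof.* The ellipsoid theorem (Talagrand, 2014, Section 4.1) gives sets $\mathcal N_j\subset\mathcal N$ with $|\mathcal N_j|\le2^{2^j}$ and
$$\sup_e\sum_j\big(2^j\operatorname{dist}(e,\mathcal N_j)\big)^2\le C.$$
We may take $\mathcal N_j=\mathcal N$ once $2^j\ge2N$. Chain from the first level with $2^j\ge t$. At that level a union bound gives $C(\sqrt t+bt)$. The links at a later level $j$ cost at most $C\sqrt{2^j\operatorname{dist}(e,\mathcal N_{j-1})}+Cb2^j$, with total failure probability at most $e^{-t}$. There are at most $C\log N$ levels, so Hölder's inequality concludes. □

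**Lemma 3.** *There is a map $K\mapsto\varrho_K$ from the nonempty compact convex subsets of the unit ball $\mathbb B$ into such an ellipsoid, with $|K\triangle K'|\le C\|\varrho_K-\varrho_{K'}\|$.*

*Proof.* Put $K_t=K+t\mathbb B$. The function $\max(\operatorname{dist}(\cdot,K),\operatorname{dist}(\cdot,K'))$ has gradient of norm one almost everywhere where it is positive. By the coarea formula and the monotonicity of surface area on convex sets,
$$|K_2\cap K_2'|-|K\cap K'|=\int_0^2\operatorname{area}\partial(K_t\cap K_t')\,dt\le\int_0^2\operatorname{area}\partial K_t\,dt=|K_2|-|K|.$$
Hence $|K\triangle K'|\le|K_2\triangle K_2'|$.

The body $K_2$ lies between $\mathbb B$ and $3\mathbb B$, and a ball of radius two rolls inside it. Its radial function is therefore bounded in $C^{1,1}(\mathbb S^2)$, and so in $H^2(\mathbb S^2)$. A ball of this space is an ellipsoid of $L^2(\mathbb S^2)$ with semi-axes $O(1/i)$. Take for $\varrho_K$ a small fixed multiple of the radial function, and compute $|K_2\triangle K_2'|$ in polar coordinates. □

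*Proof of Theorem 1.* By John's theorem, there are affine coordinates in which $W\subset\mathbb B$ and $W$ has volume bounded below. In these coordinates, the convex subsets of $W$ have a Hausdorff $V^{-1/2}$-net $\mathcal N$ with $\log|\mathcal N|\le C\sqrt V$ (Bronshtein, 1976).

Each convex $K$ differs from some $K'\in\mathcal N$ only inside a shell around $\partial K'$ of original volume at most $C\sqrt V$. By (2), with probability at least $1-e^{-t}/3$, each of these shells contains at most $C(\sqrt V+t)$ points. So it suffices to bound the maximum over $\mathcal N$. By (2) and Lemma 3, Lemma 2 applies to $I_K/(C\sqrt V)$ with $b=V^{-1/2}$ and $N=C\sqrt V$. One fixed member of $\mathcal N$ is handled by (2). □

## 4. Almost sure behaviour of the largest innovation

Fix a bounded continuous $\varphi$. Put $J=\log n$ and $t_*=2(1-\alpha)/3$, and define the signed measure
$$Z_n(K)=\frac{I_{rK}(\mathbf X_n;\varphi(\cdot/r))}{\sqrt n\,J^{3/4}} .$$
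Let $\sigma(t,z)=|\varphi(z)|\sqrt{s(z)}$ for $t<t_*$, and $\sigma(t,z)=|\varphi(z)|\sqrt{\rho(z)}$ for $t\ge t_*$. Set
$$w=\Big(\int_0^1\sigma(t,\cdot)^{4/3}dt\Big)^{3/4}=|\varphi|\,\big(t_*s^{2/3}+(1-t_*)\rho^{2/3}\big)^{3/4}.$$

**Theorem 4.** *There is a universal $c_*\in(0,\infty)$ with the following property. Assume (H1) and (H2), and let $W\subset\mathbb R^3$ be a convex body. Almost surely,*
$$\lim_{n\to\infty}\ \sup_{K\subset W\text{ convex}}Z_n(K)=c_*\max_{K\subset W\text{ convex}}\Omega_w(K),$$
*and the same holds for $-Z_n$ and $|Z_n|$. Moreover, whenever compact convex sets $K_n\subset W$ converge to $K$ in Hausdorff distance along a subsequence, we have along that subsequence*
$$\limsup Z_n(K_n)\le c_*\Omega_w(K).\tag{5}$$
*In particular, every limit point of asymptotically optimal windows maximizes $\Omega_w$.*

**Remark 5.** The stationary case is (1). For a stationary NSPP with mean cluster size $\mu$, the factor relative to the Poisson process is $(\frac13+\frac23(1+\mu)^{2/3})^{3/4}$, whatever the kernel. For every hyperuniform process in our class ($S=0$), it is $3^{-3/4}\approx0.44$. If $W$ is an ellipsoid and $w$ is a positive constant, the affine isoperimetric inequality shows that $W$ is the only maximizer, and $\Omega(W)=\sqrt{12\pi|W|}$.

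The rest of this section proves Theorem 4.

### 4.1. A Gaussian problem

Let $Q_0=[0,1)^2$ and $q(x)=|x|^2/2$. For a square $Q$, the concentric enlargement by a factor $j$ is $jQ$. Let $\omega_\eta$ be a smooth even mollifier supported in the disc of radius $\eta$. Let $\Pi_m$ be the $L^2$ projection onto functions that are affine on each square of the grid of mesh $1/m$.

For a white noise $G$ on $\mathbb R^3$, put
$$G(f)=\int_{Q_0\times\mathbb R}\big(\mathbf 1\{y\ge f(x)\}-\mathbf 1\{y\ge0\}\big)\,dG .$$
Then $\operatorname{Var}(G(f)-G(f'))=\|f-f'\|_1$. As processes in $u$, $G(f+au)-G(f)$ and $\sqrt a\,G(u)$ have the same law. Define
$$\mathcal U=\{u\in H_0^2(Q_0):\|D^2u\|_2\le1\},\qquad e(m)=\sup_{\mathcal V\subset\mathcal U,\ \log|\mathcal V|\le m^2}\mathrm E\max_{u\in\mathcal V}G(u),$$
where matrices carry the Frobenius norm.

**Lemma 6.** *The limit $\kappa=\lim e(m)/(\log m)^{3/4}$ exists and lies in $(0,\infty)$. Moreover:*

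*(i) $\mathrm E\sup\{G(\Pi_mf):f\text{ convex},\ |f|\le1\}\le C(\log2m)^{3/4}$.*

*(ii) $\mathrm E\sup_{u\in\mathcal U}G(\Pi_mu)\le(\kappa+o(1))(\log m)^{3/4}$.*

*(iii) For each $\gamma>0$ there is $M$ such that, for large $m$, some $\mathcal V_m\subset\mathcal U\cap C_c^\infty((0,1)^2)$ satisfies*
$$\log|\mathcal V_m|\le m^2,\qquad\mathrm E\max_{\mathcal V_m}G\ge(\kappa-\gamma)(\log m)^{3/4},$$
*and its members satisfy $\|D^2u\|_\infty\le M$ and $\|D^iu\|_\infty\le C_iMm^{i-2}$ for $i\ge3$.*

The constant of Theorem 4 is $c_*=24^{-1/4}\kappa$.

*Proof.* The set $\mathcal U$ is an ellipsoid of $L^2$ with semi-axes $O(1/i)$. By Lemma 2 with $b=0$, the upper limit $\kappa:=\limsup e(m)/(\log m)^{3/4}$ is finite.

The range of $\Pi_m$ has dimension $3m^2$. So each class in (i) and (ii) has a subset $\mathcal N$, with $\log|\mathcal N|\le Cm^2\log2m$, whose projection is $m^{-4}$-dense in $L^1$ in the projected class. By Dudley's entropy bound, restricting the supremum to $\mathcal N$ costs $O(1)$. For (i), apply Lemmas 2 and 3 to truncated epigraphs, using $\|\Pi_mf\|_1\le C\|f\|_1$. For (ii), we have $\|\Pi_mu-u\|_1\le Cm^{-2}$, so replacing $\Pi_mu$ by $u$ on $\mathcal N$ costs $C\sqrt{\log2m}$.

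We next describe a smoothing operation on a family with $\log|\mathcal V|\le m^2$. Convolve each $u$ with $\omega_{1/m}$. Then shrink its support into the open square by a map $u\mapsto\theta^{-2}u(\theta\,\cdot-x_0)$, with $\theta=1+O(1/m)$. The new functions lie in $\mathcal U$ and satisfy $\|D^3u\|_2\le Cm$. A bound $\|D^2u\|_\infty\le M$ is preserved and yields the derivative bounds of (iii). Convolution moves $u$ by $O(m^{-2})$ in $L^1$. So the expected maximum loses at most a factor $1-C/m$ and an additive constant.

Fix $\gamma\in(0,1)$, $M>3$ and a large $m_0$. Smooth a nearly optimal family for $e(m_0)$, and add to it $0$ and one fixed bump. This gives $\mathcal V$ with $\log|\mathcal V|\le2m_0^2$ and
$$e':=\mathrm E\max_{\mathcal V}G\ge\max\big(e_0,\ (1-C/m_0)e(m_0)-C\big),$$
where $e_0>0$ is absolute. Put $b=\lceil m_0^{1+\gamma}\rceil$, $\delta_j=b^{-j}$ and $a=(1-\gamma)N^{-1/2}$, with $N$ large.

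Starting from $u_0=0$, we construct $u_1,\dots,u_N$. Call a grid square $Q$ of side $\delta_j$ active if $\sup_Q|D^2u_j|\le M-1$. On each active square, with corner $x_Q$, add $a\delta_j^2v_Q((x-x_Q)/\delta_j)$. The $v_Q\in\mathcal V$ are chosen to maximize $G(u_{j+1})-G(u_j)$.

We have $\|D^3u_j\|_2\le Cam_0/\delta_{j-1}$, and each added Hessian has mean zero on its square. Poincaré's inequality therefore gives
$$\|D^2u_{j+1}\|_2^2\le\|D^2u_j\|_2^2+a^2(1+Cm_0^{-\gamma}).$$
So all $u_j$ lie in $\mathcal U$ if $m_0$ is large. For $N$ large, the added Hessians are at most $1$, and so is the oscillation of $D^2u_j$ on each square. Hence $\|D^2u_j\|_\infty\le M$, and the inactive squares have total area at most $(M-2)^{-2}$.

For a deterministic $u_j$, the gain at step $j$ has mean at least $(1-(M-2)^{-2})\sqrt a\,e'$. It is sub-Gaussian with variance factor $Ca\delta_j^2$. There are at most $\exp(4\delta_j^{-2}m_0^{-2\gamma})$ possible functions $u_j$. Taking the worst of them lowers the expectation by at most $C\sqrt a\,m_0^{-\gamma}$.

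Take $N=\lfloor\log m/\log b\rfloor$. The possible $u_N$ then form a family of at most $e^{m^2}$ functions. As $m\to\infty$, its expected maximum divided by $(\log m)^{3/4}$ has lower limit at least
$$(1-\gamma)^{1/2}\,\frac{(1-(M-2)^{-2})e'-Cm_0^{-\gamma}}{(\log b)^{3/4}} .$$
This is positive for large $m_0$. It is arbitrarily close to $\kappa$ for suitable $\gamma$, $M$ and $m_0$. So the limit exists and is positive. One more smoothing gives (iii). □

### 4.2. Uniform local estimates

A *frame* is a map
$$T(x,y)=z+(\delta Ax,\ \delta\,p\cdot x+\delta^2y),\qquad x\in\mathbb R^2,\ y\in\mathbb R,$$
with parameters $z\in\mathbb R^3$, $\delta\in(0,1]$, $A\in GL_2$ and $p\in\mathbb R^2$. Its *depth* is $t=4\log(1/\delta)/J$. It is *$R$-bounded* if $|z|$, $|p|$, $\|A\|$ and $\|A^{-1}\|$ are at most $R$. Frames compose, and their depths add. Put $Z^T(K)=|\det T|^{-1/2}Z_n(TK)$ and
$$Z^T(B;f)=\int_{B\times\mathbb R}\big(\mathbf 1\{y\ge f(x)\}-\mathbf 1\{y\ge0\}\big)\,dZ^T,\qquad Z^T(f)=Z^T(Q_0;f).$$

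We use the following theorem of Zaitsev (1986), in its coupling form. Let $Y\in\mathbb R^\nu$ be centered, with covariance $\Sigma$. Suppose that $\Lambda(\zeta)=\log\mathrm Ee^{\langle\zeta,Y\rangle}$ is analytic for complex $|\zeta|<1/\tau$, and that there $|\partial_u\partial_v^2\Lambda|\le\tau|u|\langle\Sigma v,v\rangle$ for all real $u,v$. Then $Y$ can be coupled with $Y'\sim N(0,\Sigma)$ so that
$$\mathrm P(|Y-Y'|>1)\le C\nu^2\exp\big(-1/(C\nu^2\tau)\big).\tag{6}$$

**Lemma 7.** *Fix $R$ and $\gamma>0$, and put $L=n^{\gamma/100}$. Let $T$ be $R$-bounded, of depth $t\le1-\gamma$. Let $\mathcal F$ consist of at most $e^L$ functions on $Q_0$. Assume that they are bounded by $R$ and $L$-Lipschitz on each square of a grid of mesh $1/m\ge1/L$, and that*
$$e_{\mathcal F}:=J^{-3/4}\,\mathrm E\max_{\mathcal F}G\le R .$$
*The following hold outside an event whose probability is $O(n^{-j})$ for every $j$. All error terms are uniform in $T$ and $\mathcal F$.*

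*(a) $Z^{T'}(f')=Z^T(f)+o(1)$ whenever $f\in\mathcal F$, $\|f'-f\|_\infty\le n^{-3}$, and the parameters of $T'$ are within $n^{-3}$ of those of $T$.*

*(b) $\max_{\mathcal F}|Z^T(f)|\le Ce_{\mathcal F}+o(1)$.*

*(c) If $t$ is at distance at least $\gamma$ from $0$ and $t_*$, then $\max_{\mathcal F}Z^T(f)=\sigma(t,z)e_{\mathcal F}+o(1)$.*

*Proof.* In this proof, auxiliary constants may depend on $R$. The original volume of a unit cube of the frame is $v=n|\det T|\ge n^\gamma/C$.

For each $f$, the changes allowed in (a) affect only a neighbourhood of the boundary of the integration region. This neighbourhood has original volume at most one. By (2), all these neighbourhoods contain at most $CL$ points, outside an event of probability $e^{-L}$. Since $L=o(\sqrt v)$, (a) follows.

Cut $Q_0\times[-R-1,R+1]$ into $\nu\le CN^3$ cubes of side $1/N$, where $N\asymp L^3$ is a multiple of $m$. Round each $f$ to a step function $f^\flat$ on this grid, so that $\|f-f^\flat\|_\infty\le CL^{-2}$. By (2) and a union bound, this changes all the $J^{3/4}Z^T(f)$ by $o(1)$. It also changes $\mathrm E\max G$ by $o(1)$.

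Let $Y\in\mathbb R^\nu$ list the innovations of the cubes, divided by $\sqrt{v_0}$, where $v_0=v/N^3$. Then
$$J^{3/4}Z^T(f^\flat)=\langle\theta_f,Y\rangle,\qquad|\theta_f|^2=\|f^\flat\|_1\le C .$$
By (H1), the cumulant function of $Y$ is analytic and bounded by $C|\zeta|^2$ for $|\zeta|\le\sqrt{v_0}/C$. By Cauchy's estimates, its third derivatives along unit vectors are $O(v_0^{-1/2})$ on the ball of half that radius.

Let $\xi$ be an independent standard Gaussian vector. Then $Y+\xi/J$ satisfies Zaitsev's condition with $\tau=CJ^2v_0^{-1/2}$, and $\nu^2\tau\le n^{-\gamma/4}$ for large $n$. By (6), we may replace $Y+\xi/J$ by a Gaussian vector with the same covariance, at a cost $O(1)$ in $\max_f\langle\theta_f,\cdot\rangle$.

Each Gaussian maximum here is within $J^{2/3}$ of its mean, outside an event of probability $2\exp(-J^{4/3}/C)$. In particular, the term $\xi/J$ is negligible. Now use the Sudakov–Fernique inequality. By (H1), $\operatorname{Cov}Y\le C\,\mathrm{Id}$ with $C$ independent of $R$, which gives (b). For (c), it suffices to show that $\operatorname{Cov}Y=\sigma(t,z)^2\mathrm{Id}+o(1)$ in operator norm.

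Since $\delta\to0$, we may replace $\varphi$ by the constant $\varphi(z)$. Let $\psi$ be constant on the images of the cubes and zero elsewhere. Note that $r\delta^2/h=n^{(t_*-t)/2}$.

If $t\le t_*-\gamma$, then
$$\|\psi(\cdot+hu)-\psi\|_2^2\le C\|\psi\|_2^2\min\big(1,\ N|u|n^{-\gamma/2}\big).$$
By (3) and dominated convergence, $\operatorname{Var}I(\psi)=(s(z)+o(1))\|\psi\|_2^2$.

If $t\ge t_*+\gamma$, then $\psi$ is supported in a slab of thickness $o(h)$. The integral of $\Gamma$ over a slab tends to zero with its thickness, uniformly in its position. Schur's test gives $\iint\psi\psi c_n=o(\|\psi\|_2^2)$. Hence $\operatorname{Var}I(\psi)=(\rho(z)+o(1))\|\psi\|_2^2$. □

**Proposition 8.** *Almost surely, the following hold for every integer $R$, every rational $\gamma>0$ and all large $n$. For convex $K\subset R\mathbb B$,*
$$|Z_n(K)|\le C\sqrt{|K|}\Big(\frac{\log(2+n|K|)}J\Big)^{3/4}+C_R\big(J^{-1/4}\sqrt{|K|}+n^{-1/2}J\big).\tag{7}$$
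*If $K$ is a polytope with at most $R$ faces, the first term can be omitted.*

*The next bounds are uniform over $R$-bounded frames of depth $t\le1-\gamma$, over $m\le n^{\gamma/1000}$ and over $a\in[0,R]$. Write $\Delta_m=(\log m/J)^{3/4}$. For convex $f$ with $|f|\le a$ on $Q_0$,*
$$|Z^T(\Pi_mf)|\le C\sqrt a\,\Delta_m+o(1).\tag{8}$$
*If $t$ is at distance at least $\gamma$ from $0$ and $t_*$, then*
$$\sup_{u\in\mathcal U}Z^T(\Pi_m(q+au))\le\kappa\,\sigma(t,z)\sqrt a\,\Delta_m+o(1),\tag{9}$$
$$\max_{u\in\mathcal V_m}Z^T(f+au)-Z^T(f)\ge(\kappa-\gamma)\,\sigma(t,z)\sqrt a\,\Delta_m-o(1).\tag{10}$$
*In (10), $m$ is large, and $f$ is any function within $n^{-4}$ of a polynomial whose degree and coefficients are at most $R$.*

*Proof.* Enlarge $rK$ by $1/n$, enclose it in a box by John's theorem, double the box, and round its vertices to $n^{-2}\mathbb Z^3$. This places $rK$ in one of polynomially many polytopes, of volume at most $C(n|K|+1)$. Theorem 1, with $t=C_RJ$, gives (7).

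Polytopes with at most $R$ faces are covered by polynomially many brackets of original volume at most one. So (2) gives the sharper bound for them.

For (8)–(10), take nets of precision $n^{-4}$ for the frames, for $a$ and for the polynomials. These nets have polynomial size. The projected classes have uniform $n^{-4}$-nets of logarithmic size at most $C_Rm^2J\le L$. Apply Lemma 7 to each resulting family, and also to the single polynomial in (10). Evaluate $e_{\mathcal F}$ by Lemma 6. A union bound and the Borel–Cantelli lemma conclude. □

From now on we work on this almost sure event, and Sections 4.3 and 4.4 are deterministic.

### 4.3. The upper bound

A sequence of frames $T_n$, indexed by any infinite set of integers, has *type* $(t,z)$ if it is $R$-bounded for some $R$, if $\delta_n\to0$, and if its depths and base points tend to $t<1$ and $z$. Define
$$g(t,z)=0\vee\sup\limsup Z^{T_n}(f_n).$$
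The supremum is over sequences of type $(t,z)$ and convex functions $f_n$ that tend to $q$ uniformly on $3Q_0$.

Let $T_n$ have type $(t,z)$, or be the identity, in which case we put $t=0$. Suppose that convex functions $f_n$ are eventually within $\tau$ of a fixed affine function $l$ on a convex polygon $B$. The set $\{x\in B,\ f_n(x)\le y<l(x)+\tau\}$ is convex. So (7) and its version for polytopes give
$$\limsup|Z^{T_n}(B;f_n)|\le C(1-t)^{3/4}\sqrt{\tau|B|}.\tag{11}$$
In particular, $g(t,z)\le C(1-t)^{3/4}$.

We shall also use the following fact. A convex $f$ is within $C\,\Delta f(3Q)$ of an affine function on a square $Q$, where $\Delta f$ is its Laplacian measure. Indeed, Poincaré's inequality gives this bound in mean on $3Q$, and convexity makes it uniform on $Q$.

**Lemma 9.** *Let convex functions $f_n$ tend to $f$ locally uniformly on an open convex set $U\subset\mathbb R^2$. Let $B$ be a convex polygon whose closure lies in $U$. For frames of type $(t,z)$,*
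$$\limsup Z^{T_n}(B;f_n)\le g(t,z)\int_B\Phi(D^2f).$$
*For the identity frame, the upper limit is at most $\int_B\tilde w(x,f(x))\Phi(D^2f)\,dx$ for any continuous $\tilde w\ge g(0,\cdot)$.*

*Proof.* Pass to a subsequence that realizes the upper limit and along which $\mu(Q)=\lim Z^{T_n}(Q;f_n)$ exists for all small dyadic squares near $B$. The set function $\mu$ is additive. By (11), $\mu(Q)^2\le C|Q|\Delta f(3Q)$. The dyadic martingale $\mu(Q)/|Q|$ is therefore bounded in $L^2$, and $\mu$ has a density $\vartheta$.

For a convex polygon $B'$, the dyadic squares that meet $\partial B'$ contribute at most $C\sum\sqrt{|Q|\Delta f(3Q)}$. By the Cauchy–Schwarz inequality, this tends to zero with the mesh. Hence $Z^{T_n}(B';f_n)\to\int_{B'}\vartheta$.

Let $x$ be a Lebesgue point of $\vartheta$ at which $f$ has a second-order expansion, with tangent $l$ and Hessian $H$. Suppose first that $H>0$. Put $B_\delta=x+\delta H^{-1/2}Q_0$ and
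$$T'_\delta(x',y')=\big(x+\delta H^{-1/2}x',\ l(x+\delta H^{-1/2}x')+\delta^2y'\big).$$
Then $|\det T'_\delta|^{1/2}=\Phi(H)|B_\delta|$. In these coordinates, $f$ tends to $q$ as $\delta\to0$. Also $Z^{T_n}(B_\delta;l)\to0$ for each fixed $\delta$.

Let $\delta\to0$ slowly with $n$. The frames $T_n\circ T'_\delta$ then have type $(t,z)$, or type $(0,(x,f(x)))$ in the identity case. The definition of $g$ gives $\vartheta(x)\le g\,\Phi(H)$.

If $H$ is singular, apply (11) on $x+\delta(H+\eta\,\mathrm{Id})^{-1/2}Q_0$. This gives $|\vartheta(x)|\le C\Phi(H+\eta\,\mathrm{Id})$ for every $\eta>0$, so $\vartheta(x)=0$. Integrating over $B$ concludes. □

**Lemma 10.** *For every $z$, $g(0,z)\le c_*w(z)$.*

*Proof.* We omit $z$ from the notation. Take $T_n$ and $f_n$ as in the definition of $g(t)$, and write $Z=Z^{T_n}$. Let $t+\varepsilon<1$, $\lambda\ge g(t+\varepsilon)$ and $\eta\in(0,1/4)$. Let $m\asymp n^{\varepsilon/4}$ be a power of two, and put $\bar f_n=f_n*\omega_{\eta/m}$.

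*Step 1: the fine scales.* We claim that
$$Z(f_n)\le Z(\Pi_m\bar f_n)+\lambda\int_{Q_0}\Phi(D^2\bar f_n)+C\lambda\sqrt\eta+o(1).\tag{12}$$
For a grid square $Q$ of side $1/m$, put $R_Q=1+\Delta f_n(9Q)/|Q|$. Then $\sum|Q|R_Q\le C$. On $3Q$, the function $f_n$ is within $C|Q|R_Q$ of a supporting affine function $l_Q$. The same is true of $\Pi_m\bar f_n$ on $Q$.

By (7), the squares with $R_Q>R$ contribute at most $C\sum|Q|\sqrt{R_Q}\le C/\sqrt R$ to $Z(f_n)-Z(\Pi_m\bar f_n)$. On the other squares, the polytope bound lets us replace $\Pi_m\bar f_n$ by $l_Q$, at a cost $o(1)|Q|$.

Let $T_Q$ be the frame attached to $Q$ and $l_Q$. Let $f_Q$ be $f_n$ in these coordinates, so that $|f_Q|\le CR_Q$ on $3Q_0$. Uniformly over the squares with $R_Q\le R$,
$$Z^{T_Q}(f_Q)\le\lambda\int_{Q_0}\Phi\big(D^2(f_Q*\omega_\eta)\big)+C\lambda\sqrt{\eta R_Q}+o(1).\tag{13}$$
To see this, take any sequence of such squares, and extract a subsequence along which $f_Q\to f$ and $R_Q$ converges. The frames have type $(t+\varepsilon,z)$. By Lemma 9, the left side has upper limit at most $\lambda\int_{Q_0}\Phi(D^2f)$. By concavity,
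$$\Phi\big(D^2(f*\omega_\eta)\big)\ge\Phi(D^2f)*\omega_\eta .$$
Since $\Phi(H)\le(\operatorname{tr}H)^{1/2}$, the boundary strip of width $\eta$ contributes at most $C\sqrt{\eta\lim R_Q}$. This proves (13). Multiply by $|Q|$, sum over $Q$, and let $R\to\infty$ to obtain (12).

Put $\bar u=\bar f_n-q$, which tends to zero in $C^1$ near $Q_0$. For $H\ge-\mathrm{Id}$, define
$$\Psi(H)=1+\tfrac14\operatorname{tr}H-\Phi(\mathrm{Id}+H).$$
This function is convex, and near zero
$$\Psi(H)=\Psi_2(H)+O(|H|^3),\qquad\Psi_2(H)=\tfrac3{32}(\operatorname{tr}H)^2-\tfrac14\det H .$$
The form $\Psi_2$ is positive definite, so $\Psi(H)\ge\min(|H|^2,|H|)/C$. For compactly supported $u\in H^2$, integration by parts gives
$$\int\Psi_2(D^2u)=\tfrac3{32}\|D^2u\|_2^2.\tag{14}$$
Since $\int_{Q_0}\Delta\bar u\to0$, we have
$$\int_{Q_0}\Phi(D^2\bar f_n)=1-d_n+o(1),\qquad d_n=\int_{Q_0}\Psi(D^2\bar u)\ge0 .$$
Combining (12) with (8) for $\gamma=1/4$, we get a first recursion:
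$$g(t)\le g(t+\varepsilon)+C\varepsilon^{3/4}\qquad(t\le2/3,\ \varepsilon\le10^{-4}).\tag{15}$$

*Step 2: truncation.* Now let $t$ be at distance at least $\gamma$ from $0$ and $t_*$. Let $t+\varepsilon\le1-\gamma$, with $\varepsilon$ small in terms of $\gamma$. We may assume that $d_n\to d\in[0,1]$.

Let $\mathcal M$ be the Hardy–Littlewood maximal function of $|D^2\bar u|\mathbf 1_{Q_0}$. The weak-type inequality gives
$$|\{\mathcal M>\theta\}|\le\frac C\theta\int_{Q_0\cap\{|D^2\bar u|>\theta/2\}}|D^2\bar u| .$$
Summing over $\theta=1,\frac12,\frac14,\dots$ yields $\sum_\theta\theta^2|\{\mathcal M>\theta\}|\le Cd_n$. Given a large integer $N$, we can therefore choose $\theta\in[2^{-2N},2^{-N}]$ with $\theta^2|\{\mathcal M>\theta\}|\le Cd_n/N$. Put $F=\{\mathcal M\le\theta\}\cap[\eta,1-\eta]^2$.

For $x,x'\in F$, we have
$$|\nabla\bar u(x')-\nabla\bar u(x)|\le C\theta|x'-x|,\qquad|\bar u(x')-\bar u(x)-\nabla\bar u(x)\cdot(x'-x)|\le C\theta|x'-x|^2 .$$
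For $|x'-x|\le\eta/4$, these are the pointwise Sobolev inequalities of Bojarski and Hajłasz (1993). For larger distances, they follow from $\bar u\to0$ in $C^1$. For the same reason, they remain true when the zero jet is adjoined outside $(0,1)^2$.

Whitney's extension theorem (Stein, 1970, Chapter VI) gives $u\in C^{1,1}(\mathbb R^2)$ that vanishes outside $Q_0$, has the same value and gradient as $\bar u$ on $F$, and satisfies $\|D^2u\|_\infty\le C\theta$. In particular, $q+u$ is convex. Almost everywhere on $F$, $D^2u=D^2\bar u$ and this matrix has norm at most $\theta$. By (14),
$$\tfrac3{32}\|D^2u\|_2^2\le(1+C\theta)d_n+C\theta^2|Q_0\setminus F|\le(1+C/N)d_n+C\eta.\tag{16}$$

We now compare $\bar f_n$ with $q+u$. Partition $Q_0$ into the maximal dyadic squares of side at least $1/m$ that miss $F$, and the squares of side $1/m$ that meet $F$.

At $x\in F$, the two functions have a common tangent $l_x$. Both exceed it by at most $C|x'-x|^2$ at $x'\in Q_0$. For $\bar f_n$ and $|x'-x|\le\eta/2$, this follows from the bounded averages of $\Delta\bar f_n$ around $x$, Green's formula and convexity. For larger distances it follows from $\bar u\to0$ in $C^1$.

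Each square $Q$ of the partition is within a bounded multiple of its side from $F$. So both functions are within $C|Q|$ of a common affine function on $Q$. This also holds if $F$ is empty and $Q=Q_0$.

Apply (8) in the frame of each $Q$. The squares that meet $F$ contribute $o(1)$ in total, since their rescaled grid has a single square. Hence
$$|Z(\Pi_m\bar f_n)-Z(\Pi_m(q+u))|\le C\varepsilon^{3/4}|Q_0\setminus F|+o(1)\le C\varepsilon^{3/4}(16^Nd+\eta)+o(1).\tag{17}$$

*Step 3: the sharp recursion.* Combine (9), (12), (16) and (17), take the supremum over $d$, and let $\eta\to0$. Since $4^{-3/4}(32/3)^{1/4}=6^{-1/4}$,
$$g(t)\le\lambda+\sup_{d\ge0}\Big\{(1+C/N)\,6^{-1/4}\kappa\,\sigma(t)\,\varepsilon^{3/4}d^{1/4}-\big(\lambda-C16^N\varepsilon^{3/4}\big)d\Big\}.$$
Fix $\lambda_0>0$ and take $\lambda=g(t+\varepsilon)\vee\lambda_0$. Let $N\to\infty$ so slowly, as $\varepsilon\to0$, that $16^N\varepsilon^{3/4}\to0$. We have
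$$\sup_{d\ge0}(ad^{1/4}-\lambda d)=\tfrac34a^{4/3}(4\lambda)^{-1/3}.$$
Therefore, uniformly in the allowed $t$,
$$g(t)\le\lambda+\tfrac34\big(c_*\sigma(t)\big)^{4/3}\lambda^{-1/3}\varepsilon+o(\varepsilon).$$
The bounded function $\tilde g=(g\vee\lambda_0)^{4/3}$ thus satisfies
$$\tilde g(t)\le\tilde g(t+\varepsilon)+\big(c_*\sigma(t)\big)^{4/3}\varepsilon+o(\varepsilon).$$
Sum this over $[\gamma,t_*-\gamma]$ and $[t_*+\gamma,1-\gamma]$, and let $\varepsilon\to0$. Cross $[0,\gamma]$ and $[t_*-\gamma,t_*+\gamma]$ by one application of (15) each, and use $g(1-\gamma)\le C\gamma^{3/4}$. Letting $\gamma$ and $\lambda_0$ tend to zero gives $g(0)^{4/3}\le c_*^{4/3}\int_0^1\sigma^{4/3}$. □

### 4.4. The lower bound

**Lemma 11.** *Let $f_0$ be smooth near a closed square $B$, with positive definite Hessian. Put $\sigma_-(t)=\min_{x\in B}\sigma(t,(x,f_0(x)))$. For each $\eta>0$ there are smooth functions $\hat f_n$ with positive definite Hessians such that $\hat f_n-f_0$ is supported in the interior of $B$, $\|\hat f_n-f_0\|_\infty\to0$, and*
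$$\liminf\big(Z_n(B;\hat f_n)-Z_n(B;f_0)\big)\ge c_*\Big(\int_0^1\sigma_-^{4/3}\Big)^{3/4}\int_B\Phi(D^2f_0)-\eta .$$

*Proof.* Fix a bounded piecewise continuous $\beta\ge0$ on $[0,1]$. Choose a small rational $\gamma$, with the corresponding $M$ from Lemma 6(iii). Then choose a large $R$, and finally a small $\varepsilon$. Put
$$m=\lfloor n^{\varepsilon/4}\rfloor,\quad\delta_j=m^{-j(1+\gamma)},\quad\tau=(1+\gamma)\varepsilon,\quad t_j=j\tau,\quad a_j^2=\tfrac{32}3\beta(t_j)\tau .$$
We take $\varepsilon$ small enough that $a_jM\le1/2$ and $m\le n^{\gamma/1000}$.

We define $f_1,f_2,\dots$ for as long as $t_j<1$, and call the last function $\hat f_n$. The number of steps does not depend on $n$. If $t_j$ is within $2\gamma$ of $\{0,t_*,1\}$, put $f_{j+1}=f_j$.

Otherwise, cut $B$ into squares with sides between $m^{\gamma/2}\delta_j$ and $2m^{\gamma/2}\delta_j$. Call such a square regular if the Hessian $H$ of $f_j$ at its centre has eigenvalues in $[1/R,R]$. Fill all but a fraction $o(1)$ of each regular square with disjoint parallelograms $P=x_P+\delta_jH^{-1/2}Q_0$. On each $P$, add
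$$a_j\delta_j^2\,u_P\big(H^{1/2}(x-x_P)/\delta_j\big),$$
where $u_P\in\mathcal V_m$ maximizes the increase of $Z_n(P;\cdot)$.

By Lemma 6(iii), for $j\ge1$ and $i\ge2$,
$$\|D^if_j\|_\infty=O\big((m^{-\gamma}/\delta_j)^{i-2}\big).\tag{18}$$
So $D^2f_j$ oscillates by $o(1)$ on each square. On $P$, the new Hessian is $H^{1/2}(\mathrm{Id}+a_jD^2u_P)H^{1/2}+o(1)$. By induction, all eigenvalues stay in $[1/(3R),3R]$.

Put $\Omega_j=\int_B\Phi(D^2f_j)$. By (14), each $P$ loses
$$\Phi(H)|P|\int\Psi(a_jD^2u_P)+o(|P|)\le\Phi(H)|P|\,\beta(t_j)\tau(1+CMa_j)+o(|P|).$$
It follows that
$$\Omega_{j+1}\ge\big(1-\beta(t_j)\tau(1+CMa_j)\big)\Omega_j-o(1).\tag{19}$$

On an irregular square, $\Phi(D^2f_j)\le CR^{-1/4}(1+\Delta f_j)$. Also $\int_B\Delta f_j=\int_B\Delta f_0$. Hence, with $C'$ depending only on $f_0$ and $B$,
$$\sum_P\Phi(H)|P|\ge\Omega_j-C'R^{-1/4}-o(1).$$

Consider the frame attached to $P$ and to the tangent plane of $f_j$ at $x_P$. The square root of its determinant is $\Phi(H)|P|$. In this frame, by (18), the $i$-th derivatives of $f_j$ are $O(m^{-\gamma(i-2)})$. So $f_j$ is within $n^{-4}$ of a Taylor polynomial with bounded coefficients, whose degree depends only on $\gamma$ and $\varepsilon$. Thus (10) applies, and
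$$Z_n(B;f_{j+1})-Z_n(B;f_j)\ge(\kappa-\gamma)\,\sigma_-(t_j)\sqrt{a_j}\,(\varepsilon/4)^{3/4}\big(\Omega_j-C'R^{-1/4}\big)-o(1).$$
Note that $\sqrt{a_j}\,(\varepsilon/4)^{3/4}=6^{-1/4}(1+\gamma)^{-3/4}\beta(t_j)^{1/4}\tau$.

Sum over $j$ and use (19). Let $n\to\infty$, then $\varepsilon\to0$, then $R\to\infty$, then $\gamma\to0$. The lower bound for the total gain tends to
$$6^{-1/4}\kappa\,\Omega_0\int_0^1\sigma_-(t)\,\beta(t)^{1/4}\exp\Big(-\int_0^t\beta\Big)\,dt.\tag{20}$$
Put $\Sigma(t)=\int_t^1\sigma_-^{4/3}$, and choose $\beta=\sigma_-^{4/3}/(4(\Sigma+\eta'))$ with $\eta'>0$. The exponential equals $((\Sigma(t)+\eta')/(\Sigma(0)+\eta'))^{1/4}$. So (20) equals
$$c_*\,\Omega_0\,\Sigma(0)\,(\Sigma(0)+\eta')^{-1/4}.$$
Taking $\eta'$ small concludes. □

### 4.5. Proof of Theorem 4

The assumptions are invariant under the reflection $y\mapsto-y$ and under $\varphi\mapsto-\varphi$. So the preceding results apply to upper boundaries, and it suffices to treat $Z_n$.

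We first prove (5). If $K$ has empty interior, it follows from (7). Otherwise, use the notation of (4).

Inscribe in $\partial U$ a polygon with $N$ vertices, equally spaced in arc length. If the $i$-th arc turns through the angle $\alpha_i$, the corresponding cap has area $O(\alpha_i/N^2)$, and $\sum\alpha_i\le2\pi$. The square roots of these areas therefore sum to $O(N^{-1/2})$. Shrink the polygon slightly to a polygon $B$ with closure in $U$, keeping this bound.

The part of $K_n$ outside $B\times\mathbb R$ is a disjoint union of at most $N$ convex sets, one beyond each edge. By (7), its contribution has upper limit $O(N^{-1/2})$.

Over $B$, the boundary functions $f_n^\pm$ of $K_n$ converge to $f^\pm$. The plane $y=0$ almost surely carries no point. Hence $Z_n(K_n\cap(B\times\mathbb R))$ is the sum of $Z_n(B;f_n^-)$ and its reflected analogue for $f_n^+$. Lemmas 9 and 10 and formula (4) bound the upper limit of this sum by $c_*\Omega_w(K)$. Letting $N\to\infty$ proves (5).

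For the lower bound, fix a convex body $K\subset W$ and a compact convex set $U'\subset U$. Put $f^\pm_\eta=f^\pm*\omega_\eta+\eta(1+|x|^2)$. For small $\eta$, these functions are smooth near $U'$, have positive definite Hessians and exceed $f^\pm$ strictly. They bound a convex set $K'\subset K$ over $U'$, and their two graphs are disjoint.

As $\eta\to0$, their Hessians converge almost everywhere to $D^2f^\pm$. By Fatou's lemma, we can choose $U'$ and $\eta$ so that the two integrals in (4), computed for $f^\pm_\eta$ over $U'$, sum to at least $\Omega_w(K)$ minus any prescribed error.

Cover nearly all of $U'$ by finitely many small disjoint squares in its interior. Apply Lemma 11 on each square, to both boundaries. This produces convex sets $K_n\subset K$ for large $n$. By (2), $Z_n(K')\to0$ almost surely. Refining the squares and using the continuity of $\sigma(t,\cdot)$ gives
$$\liminf\sup_{K''\subset W}Z_n(K'')\ge c_*\Omega_w(K).$$
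Only countably many choices are needed to approach $\sup_K\Omega_w(K)$.

Finally, apply Blaschke's selection theorem and (5) to nearly optimal windows. This gives the matching upper bound, and shows that the supremum of $\Omega_w$ is attained. □

## 5. Fluctuations for NSPP

The leading term of the largest innovation involves both $s$ and $\rho$. For NSPP, the variance of its fluctuations is that of the innovation on the limiting window.

**Proposition 12.** *Let $\mathbf X_n$ be the NSPP of Section 2, and let $\varphi$ be bounded and continuous. Suppose that $\Omega_w$ has a unique maximizer $K_*$ among the compact convex subsets of $W$. Then there are deterministic $b_n$ such that, in distribution,*
$$n^{-1/2}\Big(\sup_{K\subset W\text{ convex}}I_{rK}(\mathbf X_n;\varphi(\cdot/r))-b_n\Big)\longrightarrow N\Big(0,\int_{K_*}\varphi^2s\Big).$$

*Proof.* Let $F_n$ be the supremum minus $I_{rK_*}$. Let $F_{n,\eta}$ be the same quantity with $K$ restricted to Hausdorff distance at most $\eta$ from $K_*$. By Theorem 4, almost surely $F_n=F_{n,\eta}$ for large $n$.

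The clusters of $\mathbf X_n$ form a Poisson process. Adding one cluster changes $F_{n,\eta}$ by at most $\|\varphi\|_\infty$ times its number of points in a fixed shell around $r\partial K_*$. This shell has volume $O(\eta n)$. The Poincaré inequality for Poisson processes (Last and Penrose, 2017, Chapter 18) gives
$$\operatorname{Var}F_{n,\eta}\le\|\varphi\|_\infty^2\operatorname{Var}\mathbf X_n(\text{shell})=O(\eta n).$$
Since $\eta$ is arbitrary, $(F_n-b_n)/\sqrt n\to0$ in probability, where $b_n$ is a median of $F_n$.

By (3) and (H2), $n^{-1}\operatorname{Var}I_{rK_*}\to\int_{K_*}\varphi^2s$. By (H1), every cumulant of $I_{rK_*}$ is $O(n)$. Hence $n^{-1/2}I_{rK_*}$ has the stated Gaussian limit. □
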